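# Trading Verification for Review: Tight Bounds for Secure Prediction-Market Settlement

Claude

*Autonomous unpublished manuscript*

## Abstract

Layered oracles settle prediction markets by stake-backed voting and rely on a trusted second tier to slash voters who lied. They consume two resources: verification by voters and review by the second tier. The existing security analysis lets the second tier review every corrupted market. We determine what security costs when it can review only $k$ markets in a batch of $m$. We require that no coalition profits in expectation and that no honest voter is slashed, and we measure cost in honest executions. We assume verifiable binary outcomes, public randomness, and an informed party that can post a refundable bond to escalate false votes after settlement.

For unit gains, stakes and costs, with at least $2m$ voters, the optimal number of verifications per market is $\Theta(1+\log m/\log 2k)$, whereas fixed committees need $\Theta(m/k)$. If $k=m^\gamma$ and $1/\gamma$ is not an integer, the optimum tends to exactly $\lceil 1/\gamma\rceil$. The lower bound covers arbitrary interactive, randomized protocols. For arbitrary gains, stakes and costs, a covering linear program characterizes the optimal expenditure, up to a $1\pm\varepsilon$ change in the gains and a factor depending only on $\varepsilon$. The matching protocol can be built in polynomial time when $k=1$ or when costs depend only on the market.

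## 1 Introduction

A prediction market pays out on the word of its settlement layer. Liu, Yang, Zhao, Nayak and Zhang [1] recently proposed a layered design for it. Staked voters verify and decide challenged markets, and payouts are final. A trusted second tier later reviews escalated markets and slashes incorrect votes. They prove that an admission certificate makes manipulation unprofitable, and they identify two measures of efficiency: operator intervention and reward expenditure.

Their theorem charges an attacker for every market it corrupts. It therefore assumes that the second tier could review the whole batch before the stake unlocks. Yet the voting tier exists because trusted review is scarce.

The assumption matters. Take $m$ markets, each worth one unit to an attacker and each decided by its own voter with one unit of stake. This profile passes the certificate with corruption threshold one. If only $k$ markets can be reviewed, the voters can all lie, gain $m$ and lose $k$. Having every voter verify every market, as in the protected-layer construction of [1], stops this attack but takes $m^2$ verifications.

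This leads to our question: *given the capacity of the second tier, how much verification does secure settlement require?* Table 1 gives the answer for identical markets.

| Protocol | Review capacity | Verifications per market |
|---|---|---|
| One voter per market, certified as in [1] | $m$ | $1$ |
| Best fixed committees | $k$ | $\Theta(m/k)$ |
| **Audit ladder** | $1$ | $\Theta(\log m)$ |
| **Audit ladder** | $k$ | $\Theta(1+\log_{2k} m)$ |
| **Audit ladder** | $m^\gamma$, with $1/\gamma\notin\mathbb Z$ | $\lceil1/\gamma\rceil+o(1)$ |

*Table 1: Unit gains, stakes and costs, with at least $2m$ voters. The last three rows are optimal among all protocols in the model of Section 2.*

**Protocol design and its challenges.** A bounded second tier creates three difficulties. First, a few reviews must convict enough stake to pay for many unreviewed markets, without endangering honest voters. Second, an attacker who sees that a random audit will expose it can abandon the attack. Third, it can file false escalations to use up the reviews.

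**Our protocol.** An *audit ladder* first obtains a cheap vote on every market and then orders random re-votes. For identical markets and one review, about $m/z$ markets are re-voted by committees of size $z$, for each $z=1,2,4,\dots$. A set of $s$ corrupted markets then probably contains one that about $s$ voters endorsed, and reviewing that market convicts them all. Re-votes are revealed in rounds, so the attacker must expose stake before it learns whether it will be lucky. The reviews go to the escalation with the largest bond.

**Contributions.** All results are in the model of Section 2.

- **The verification–review trade-off.** We prove the bounds of Table 1. The lower bound holds even if honest voters may be slashed with a sufficiently small inverse-polynomial probability (Theorem 5.2).
- **A necessary and sufficient certificate.** For every instance, a covering linear program determines the optimal expenditure, up to a $1\pm\varepsilon$ change in the gains and a factor depending only on $\varepsilon$ (Theorem 4.4).
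- **Efficient constructions for heterogeneous markets.** We attain this guarantee in polynomial time for one review with arbitrary costs, and for any $k$ with costs that depend only on the market. In the second case, with the same margin, bounding the reviews raises expenditure by at most a factor $O_\varepsilon(1+\log_{2k}n)$ for $n$ voters (Theorem 5.4).

## 2 Settlement with Bounded Review

### 2.1 Model Primitives

**Voters and markets.** We follow the notation of [1]. The voters are $V=\{1,\dots,n\}$ and the challenged markets are $M=\{1,\dots,m\}$. Voter $i$ has stake $\sigma_i>0$. Market $j$ has a correct outcome $x_j\in\{0,1\}$, and settling it incorrectly gives the attacker $\pi_j>0$. Voter $i$ can *verify* market $j$, and so learn $x_j$, at a known cost $c_{ij}\ge0$. It never needs to do so twice. We write $\sigma(\cdot)$ and $\pi(\cdot)$ for sums over sets.

**Protocols.** A protocol consists of programs for a trusted contract, the voters, and a *watcher*. They may use public and private randomness and exchange arbitrary messages, in a finite sequence of steps.

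The contract irrevocably settles or defers each market, and it may slash stake. It can *review* at most $k$ markets, where $1\le k\le m$. Reviewing $j$ reveals $x_j$. The watcher knows $x$ and can post bonds, but is silent until every market has been settled or deferred. Nobody has any other access to $x$, except that an attacker may know it.

**Reviewable stake.** An *assignment* is a set $G\subseteq V\times M$. Its cost is $c(G)=\sum_{(i,j)\in G}c_{ij}$, and its *committee* for market $j$ is $G(j)=\{i:(i,j)\in G\}$. For $C\subseteq M$, define

$$X(G,C)=\max_{K\subseteq C,\ |K|\le k}\ \sigma\Big(\bigcup_{j\in K}G(j)\Big).$$

This is the stake that $k$ reviews convict when the committees of all markets in $C$ lie.

### 2.2 Security Model

**Threat model.** Any coalition of voters, including all of $V$, may deviate adaptively and file its own escalations. Its *gain* is the sum of $\pi_j$ over incorrectly settled markets. Its *loss* is the stake and bonds that it forfeits. As in [1], rewards are left out of the attack payoff.

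**Required properties.** A protocol is *valid* if it has the following properties for every $x$.

1. *Correctness.* If everyone is honest, every market settles correctly, with no review before settlement.
2. *Accountability.* An honest voter is never slashed, whatever the other voters and the watcher do.
3. *Economic security.* If the watcher is honest, no coalition strategy has expected gain above its expected loss.

For lower bounds we also consider *$\delta$-valid* protocols, in which each honest voter may be slashed with probability at most $\delta$.

The *expenditure* of a protocol is the expected cost of the verifications made before settlement when everyone is honest, maximized over $x$. Rewards under which honest voters break even must cover this amount. Let $\mathrm{OPT}_k(\pi)$ be its infimum over valid protocols, with stakes and costs held fixed.

## 3 Protocol Design

An *audit ladder* is specified by a margin $\lambda\ge1$ and independent random assignments $G_0,\dots,G_L$. The assignment $G_0$ is deterministic and gives every market a nonempty committee.

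*1. Voting.* In round $\ell$, the contract draws $G_\ell$ from fresh, unpredictable randomness. For each $(i,j)\in G_\ell$, voter $i$ verifies market $j$ and votes. The round *passes* if every requested vote arrives and all votes cast so far agree on each market. If all rounds pass, every market settles on its unanimous outcome.

*2. Fallback.* If a round fails, every voter is asked to vote on every market. A market settles on an outcome whose supporting stake exceeds $\sigma(V)/2$ and is at least $\lambda\pi(M)$. If there is no such outcome, the market is deferred.

*3. Escalation.* An escalation names at most $k$ markets and posts a bond $b$. The contract reviews the markets of an escalation with the largest bond and returns all other bonds. Every voter who cast a false vote on a reviewed market loses its whole stake. The winning bond is returned if at least $b$ stake is slashed, and is forfeited otherwise.

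The watcher names the markets whose review slashes the most stake. It bids that amount if it is positive.

## 4 Economic Security

We give a sufficient condition for ladders and a necessary condition for all protocols, and then show that they meet.

**Lemma 4.1 (Security of ladders).** *A ladder is valid if, for every nonempty $C\subseteq M$, there are rounds $0=\ell_0<\dots<\ell_r$, targets $B_0,\dots,B_r>0$ and numbers $q_1,\dots,q_r$ such that $X(G_0,C)\ge B_0$, $\Pr[X(G_{\ell_t},C)<B_t]\le q_t$ for $t\ge1$, and*

$$\max\Big\{\frac1\lambda,\frac{\pi(C)}{B_r}\Big\}+\pi(C)\sum_{t=0}^{r-1}\frac{q_{t+1}\cdots q_r}{B_t}\le1.\tag{1}$$

The sum accounts for an attacker who exposes stake $B_t$ and is lucky in every later round.

For the converse, let $X^+(G,C)$ be $X(G,C)$ plus the stake of the voters that $G$ assigns to at least two markets of $C$.

**Lemma 4.2 (Necessary exposure).** *Let $G$ be the random assignment verified before settlement in the honest execution of a protocol on $x=0$. Let $C\subseteq M$ and $B\ge0$.*

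*(a) If the protocol is valid, then*

$$\pi(C)\Pr[X(G,C)\le B]\le\mathbb E\min\{X(G,C),B\}.$$

*(b) If it is $\delta$-valid, the same holds with $X^+$ in place of $X$ and with $4\delta nm^2\sigma(V)$ added to the right side.*

**Proof intuition.** The voters imitate the honest execution on the wrong outcomes and stop before their exposure passes $B$. A voter whose own lies go unreviewed looks exactly like an honest voter who is being framed, so it cannot be slashed.

**Definition 4.3 (Covering certificate).** A *design for $\pi$* is a nonnegative weighting $\mu$ of assignments such that

$$\sum_{G:\ X(G,C)\ge\pi(C)}\mu(G)\ge1\qquad\text{for every nonempty }C\subseteq M.$$

Its cost is $\sum_G\mu(G)c(G)$. Let $\tau_k(\pi)$ be the minimum cost of a design, or $\infty$ if there is none.

**Theorem 4.4 (Characterization of optimal expenditure).** *For all gains, stakes, costs and $k$, and every $\varepsilon\in(0,1]$,*

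$$\varepsilon\,\tau_k\big((1-\varepsilon)\pi\big)\ \le\ \mathrm{OPT}_k(\pi)\ \le\ \big(9+\ln(1/\varepsilon)\big)\,\tau_k\big((1+\varepsilon)\pi\big).$$

*More precisely, every design for $(1+\varepsilon)\pi$ yields a valid ladder for $\pi$ whose expenditure is at most $9+\ln(1/\varepsilon)$ times the cost of the design.*

**Proof intuition.** The lower bound is Lemma 4.2(a). For the upper bound, the ladder applies the design to random samples of markets whose density doubles each round. The attacker's exposure doubles with the density, and the costs form a geometric series. Full proofs of all results are in Appendix A.

## 5 Settlement Cost

### 5.1 Uniform Batches

A batch is *uniform* if $\pi_j=\sigma_i=c_{ij}=1$ and $n\ge2m$. A protocol is *static* if the assignment verified in honest executions is fixed. The reference profiles of [1] are static.

**Proposition 5.1 (Fixed committees).** *On a uniform batch, the minimum expenditure of a valid static protocol is exactly $\sum_{s=1}^m\lceil s/k\rceil$.*

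Random re-votes do much better. Write $v=\mathrm{OPT}_k/m$ for the optimal number of verifications per market.

**Theorem 5.2 (Verification–review trade-off).** *For every $\varepsilon\in(0,1)$ there is a constant $A$ such that the following hold for every uniform batch and every integer $d\ge1$.*

*(a) If $m\ge A(Ak)^{d-1}$, then every $\delta$-valid protocol with $\delta\le1/(4n^2m^2)$ has expenditure at least $(1-\varepsilon)dm$.*

*(b) If $m\le k(k/A)^{d-1}$, then some valid ladder has expenditure at most $(1+\varepsilon)dm$.*

**Corollary 5.3.** *For uniform batches, $v=\Theta(1+\log_{2k}m)$ for all $1\le k\le m$. If $m\to\infty$ and $k=m^{\gamma+o(1)}$, where $\gamma\in(0,1)$ is fixed and $1/\gamma\notin\mathbb Z$, then $v\to\lceil1/\gamma\rceil$.*

**Proof intuition.** Committees of size $z$ deter attacks on between $z$ and $kz$ markets. Against a larger attack, $k$ such committees hold too little stake. Against a smaller attack, their extra stake is wasted because the attacker withdraws. Each such range of attack sizes therefore needs its own $m$ verifications, and there are about $\log_{2k}m$ ranges.

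### 5.2 Heterogeneous Batches

The program in Definition 4.3 has exponentially many variables and constraints. In two broad cases it can still be approximated efficiently.

**Theorem 5.4 (Efficient construction).** *Fix $\varepsilon\in(0,1)$. Let the gains and stakes be arbitrary with $\sigma(V)\ge(1+\varepsilon)\pi(M)$. Suppose that either (i) $k=1$, or (ii) $c_{ij}=c_j$ for all $i,j$. Then one can construct in polynomial time a valid ladder with expenditure at most*

$$O_\varepsilon(1)\cdot\mathrm{OPT}_k\big((1+\varepsilon)\pi\big).$$

*In case (ii), its expenditure is also at most $O_\varepsilon(1+\log_{2k}n)\cdot\mathrm{OPT}_m\big((1+\varepsilon)\pi\big)$.*

The last bound compares against protocols that can review every market. By Corollary 5.3, its order is tight on uniform batches with $n=2m$.

**Proof intuition.** With one review, only the stake and cost of each committee matter. With market-specific costs, any committee can be replaced by random samples of the largest voters. Both reductions leave polynomially many variables and a knapsack-type separation problem.

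## 6 Settlement Liveness

As in [1], we treat verifying and voting as one action. Reimbursing $c_{ij}$ for each requested verification then makes participation a weak best response, and the expected payment equals the expenditure. If the fallback is entered, it settles every market correctly whenever honest stake is a strict majority and at least $\lambda\pi(M)$.

A single silent voter can, however, trigger the costly fallback. For uniform batches with one review, this can be prevented at no asymptotic cost when $n$ is polynomial in $m$.

**Proposition 6.1 (Tolerating disruption).** *For a uniform batch with $n\ge4m$ and $k=1$, there is a valid protocol with the following property. If a fixed set of at most $n/4$ voters behaves arbitrarily and the rest are honest, then every market settles correctly with probability at least $1-n^{-2}$, and the expected number of requested votes is $O(m\log n)$.*

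## 7 Discussion

**The watcher.** Liu et al. assume that every manipulated settlement is escalated. We assume somewhat more: false votes in an abandoned attack are also escalated, and the watcher can fund its bond. The bond is always returned. It can be capped at $\lambda\pi(M)$, since no target in our proofs exceeds that amount. We do not charge for the watcher's information, and the lower bounds give every protocol the same help.

**Batches.** Both lower and upper bounds concern payouts that become final before the watcher speaks. Thus $m$ should be read as the number of challenged markets settled before an escalation can be relied on.

**Limitations.** Security holds in expectation, so a lucky attacker can profit in one batch. Private costs, voters who skip verification, and ambiguous outcomes are outside the model. We have not optimized constants and make no claim about savings at today's batch sizes. A polynomial-time construction for general $k$ together with general costs $c_{ij}$ remains open.

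## 8 Related Work

**Settlement and restaking.** The closest work is [1], from which we take the architecture, the primitives and the two efficiency measures. Its attack model builds on restaking networks [2, 3], where all attacking stake can be slashed. Chainlink 2.0 [4] also has a trusted second tier. Our accountability requirement follows Budish, Lewis-Pye and Roughgarden [5], and Lemma 4.2 uses indistinguishability in the style of BFT forensics [6]. Wood, Mendes and Pulaj [7] trade slashable stake against load when conflicting signatures prove guilt without review. Bahrani, Neuder and Weinberg [8] obtain a loss logarithmic in the failure penalty for procuring one verifiable task.

**Random auditing.** ELVES [9] uses random auditors and a gambler's-ruin argument, an idea we reuse in Lemma 4.1. It relies on an honest supermajority, whereas our coalitions may contain every voter. Augur [10] and Kleros [11] enlarge stakes or juries when a case is appealed. Our ladder enlarges committees on random markets before settlement, so that they back the other markets. Using rare high-level samples to witness the size of a set goes back to probabilistic counting [12] and appears in proofs of proof-of-work [13].

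**Limited enforcement.** De Alfaro et al. [14] obtain truthful equilibria with constant supervisor effort through a hierarchy. Chassang, Del Carpio and Kapon [15] study how to prioritize scarce enforcement. Both address individual incentives rather than coalitions with outside gains. Jackson and Rosenberg [16] extend the verdict on one sampled source to all sources of the same firm. Doing so across different voters would violate accountability. We know of no earlier tight trade-off between verification and trusted review against arbitrary coalitions.

## 9 Conclusions

We determined how the two costs of layered settlement trade against each other. On uniform batches and for large $k$, about $d$ verifications per market let $k$ reviews secure about $k^d$ markets, and no valid protocol does substantially better. On heterogeneous batches, audit ladders are optimal up to a constant factor for any fixed positive margin.

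## A Omitted Proofs

We use two standard facts.

- **(F1)** A random variable with mean at least $4$ and variance at most its mean is at least $1$ with probability at least $1/2$. This follows from Chebyshev's inequality.
- **(F2)** Let $H$ count the marked items in a uniform sample of $N$ items drawn without replacement. For $u\ge0$, $\Pr[H\le\mathbb EH-u]\le e^{-u^2/(2\mathbb EH)}$ and $\Pr[H\ge\mathbb EH+u]\le e^{-2u^2/N}$ [17].

### A.1 Security of Ladders (Lemma 4.1)

Honest votes are true, and only false votes are slashed. This gives correctness and accountability.

**The loss.** Let $Z$ be the largest stake that $k$ reviews would slash at the end of voting. If $Z>0$, the watcher bids $Z$, so the winning bond $b$ is at least $Z$. Either at least $b$ stake is slashed, or the winning escalation is the coalition's and its bond is forfeited. The loss is thus at least $Z$. It suffices to bound the expected gain by $\mathbb EZ$.

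**The gain.** If the fallback settles a market incorrectly, that market carries false votes of stake at least $\lambda\pi(M)$. Hence the gain is at most $Z/\lambda$ whenever the fallback is entered.

Condition on the history through round $0$. If that round fails, or passes with all outcomes correct, any gain comes from the fallback and we are done. Otherwise let $C\ne\emptyset$ be the set of markets with a false outcome in round $0$. Take the rounds and targets given for $C$.

Let $E_t$ be the event $X(G_{\ell_t},C)\ge B_t$. We regard every assignment as drawn, even if it is never announced. Let $P_t$ be the event that all rounds through $\ell_t$ pass. On $P_t\cap E_t$, the committees of round $\ell_t$ have lied on all of $C$, so $Z\ge B_t$. Therefore

$$\Pr[P_t\cap E_t]\le\mathbb EZ/B_t.$$

If all rounds pass and $E_r$ holds, the gain is $\pi(C)\le Z\pi(C)/B_r$.

If all rounds pass and $E_r$ fails, let $t<r$ be the last index for which $E_t$ holds. It exists because $E_0$ is certain. For each fixed $t$, the event $P_t\cap E_t$ is determined before later assignments are drawn. So

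$$\Pr[P_t\cap E_t\cap\overline{E_{t+1}}\cap\dots\cap\overline{E_r}]\le q_{t+1}\cdots q_r\,\mathbb EZ/B_t.$$

The gain in this last case is $\pi(C)$. Adding the cases bounds the expected gain by $\mathbb EZ$ times the left side of (1). ∎

### A.2 Necessary Exposure (Lemma 4.2)

Write $Y=X$ in part (a) and $Y=X^+$ in part (b). Both are monotone in the assignment.

**The attack.** Let the true outcome vector be the indicator $\mathbf 1_C$, and let the coalition be $V$. It runs the honest programs of all voters but supplies the answers to their verification queries itself. At first it answers $0$ and records the queried pairs in a set $G'$. It switches permanently to true answers just before the first query that would make $Y(G',C)>B$, or at settlement if that comes first. It posts no bonds.

Fix all random tapes, and let $G$ come from the honest execution on $x=0$ with the same tapes. Before settlement, that execution contains no review and no message from the watcher. The two executions therefore agree until the switch. It follows that $G'\subseteq G$ and

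$$Y(G',C)\le\min\{Y(G,C),B\}.$$

If $Y(G,C)\le B$, no switch occurs before settlement. Every market then settles to $0$, and the gain is $\pi(C)$.

**The loss.** In the attack, let $K$ be the set of reviewed markets. Let $F_i=\{j\in C:(i,j)\in G'\}$, and let $N_i$ be the number of queries that voters other than $i$ make before the switch. Call $i$ *deniable* if $F_i\cap K=\emptyset$ and, in part (b), also $|F_i|\le1$. The voters who are not deniable hold stake at most $Y(G',C)$.

Fix $i$, a set $F\subseteq C$ and an integer $0\le N\le nm$. Consider this *framing experiment*:

- The true outcome vector is $\mathbf 1_{C\setminus F}$, and voter $i$ is honest.
- The other voters run their programs, with their first $N$ queries in total answered by $0$ and later ones answered from $\mathbf 1_C$.
- The watcher runs its program on $\mathbf 1_C$.

Take tapes for which the attack has $F_i=F$, $N_i=N$ and $K\cap F=\emptyset$. On these tapes the experiment and the attack coincide step by step, because every query receives the same answer:

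- Before the switch, $i$ queries only markets in $F$ or outside $C$, where $\mathbf 1_{C\setminus F}$ is $0$.
- After the switch, $i$ queries only markets outside $F$, since it never repeats a query. There $\mathbf 1_{C\setminus F}=\mathbf 1_C$.
- All reviews are outside $F$ as well.
- The other voters and the watcher receive the same answers by construction.

By accountability in the experiment, the probability that the tapes are of this kind and $i$ is slashed is at most $\delta$.

Now sum over $(F,N)$. In part (a), $\delta=0$, so almost surely no deniable voter is slashed. In part (b), there are at most $(m+1)(nm+1)\le4nm^2$ pairs with $|F|\le1$. Deniable voters therefore lose at most $4\delta nm^2\sigma(V)$ in expectation. Economic security gives the stated inequalities. ∎

### A.3 Characterization (Theorem 4.4)

**Lower bound.** Apply Lemma 4.2(a) with $B=(1-\varepsilon)\pi(C)$. It gives $\Pr[X(G,C)>B]\ge\varepsilon$. The law of $G$, divided by $\varepsilon$, is therefore a design for $(1-\varepsilon)\pi$. Its cost is at most the expenditure divided by $\varepsilon$.

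**The ladder.** Let $\lambda=1+\varepsilon$, and let $\mu$ be a design for $\lambda\pi$ of cost $\tau$. A *draw of intensity $a$* takes an independent Poisson number of copies of each $G$, with mean $a\mu(G)$, and returns their union $U$. Its expected cost is at most $a\tau$. For every $D\subseteq M$,

$$\Pr[X(U,D)<\lambda\pi(D)]\le e^{-a}.\tag{2}$$

The ladder has the following rounds, in order.

- The first round gives each market $j$ a cheapest committee of stake at least $\pi_j$.
- For $t=\lceil\log_2m\rceil,\dots,1$, *sampling round $t$* puts each market in a set $R$ independently with probability $2^{-t}$. It uses a draw of intensity $3$, restricted to $R$.
- The last round uses a draw of intensity $\ln(128/\varepsilon)$.

The design constraints for singletons show that the first round costs at most $\tau$. The sampling rounds cost at most $3\tau$ in total. The expenditure is thus at most $(4+\ln(128/\varepsilon))\tau\le(9+\ln(1/\varepsilon))\tau$.

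**Validity.** Fix $C\neq\emptyset$ and let $p=\max_{j\in C}\pi_j$. Let $t^*$ be the largest $t\ge1$ with $p\le2^{-t}\pi(C)/32$, or $0$ if there is none. Then $t^*\le\lceil\log_2m\rceil$ and $p>2^{-t^*}\pi(C)/64$.

In sampling round $t\le t^*$, the variable $\pi(C\cap R)$ has mean $2^{-t}\pi(C)$ and variance at most $p$ times its mean. By Chebyshev's inequality, it falls below half its mean with probability at most $1/8$. Apply (2) with $D=C\cap R$. The round misses the target $2^{-t-1}\pi(C)$ with probability at most $1/8+e^{-3}<1/4$.

In Lemma 4.1, use the first round with target $p$, the sampling rounds $t^*,\dots,1$ with the targets above, and the last round with target $\lambda\pi(C)$. The second term of (1) is at most

$$\frac{\varepsilon}{128}\Big(4^{-t^*}\cdot64\cdot2^{t^*}+\sum_{t=1}^{t^*}4^{-(t-1)}2^{t+1}\Big)=\frac{\varepsilon}{128}\Big(64\cdot2^{-t^*}+8(1-2^{-t^*})\Big)\le\frac\varepsilon2.$$

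The first term is $1/(1+\varepsilon)\le1-\varepsilon/2$, so (1) holds. ∎

### A.4 Fixed Committees (Proposition 5.1)

For a static protocol, Lemma 4.2(a) with $B=X(G,C)$ gives $X(G,C)\ge|C|$ for every $C$. Order the committee sizes as $z_1\le\dots\le z_m$, and let $C$ be the first $s$ markets. Then $s\le kz_s$, so $z_s\ge\lceil s/k\rceil$.

Conversely, assign to market $j$ the $\lceil j/k\rceil$ voters $i\le j$ with $i\equiv j\pmod k$. Given $C$, review its largest market in each residue class. These committees contain voter $j$ for every $j\in C$, so $X(G,C)\ge|C|$. Lemma 4.1 applies to this one-round ladder with $\lambda=1$ and $r=0$. ∎

### A.5 The Trade-off (Theorem 5.2 and Corollary 5.3)

We find a constant $A$ for each part and take the larger.

**Part (a).** Put $\eta=\varepsilon/8$ and $J=\lceil1/\eta\rceil$. Let $G$ be as in Lemma 4.2. Let $z_j=|G(j)|$, and let $y_i$ be the number of markets assigned to voter $i$. Thus $\sum_jz_j=\sum_iy_i=|G|$.

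*One attack size.* Let $|C|=s\ge1/\eta$ and $B=s/\eta$, and abbreviate $Y=X^+(G,C)$. The error term in Lemma 4.2(b) is at most $1\le\eta s$. Also $s\Pr[Y>B]\le\eta\,\mathbb E\min\{Y,B\}$. The lemma therefore gives

$$\mathbb E\min\{Y,B\}\ge\frac{1-\eta}{1+\eta}\,s\ge(1-2\eta)s.$$

Committees of size at most $\eta s/k$ contribute at most $\eta s$ to $X(G,C)$. With $f_s(z)=\min\{z,s/\eta\}\,\mathbf 1[s<kz/\eta]$, we get

$$\min\{Y,B\}\le\eta s+\sum_{j\in C}f_s(z_j)+\#\{i:\ i\text{ is assigned at least two markets of }C\}.$$

Average over a uniformly random $C$ of size $s$, independent of $G$. Voter $i$ is counted with probability at most $\min\{1,(y_is/m)^2\}$. Multiplying by $m/s$ yields

$$(1-3\eta)m\le\mathbb E\Big[\sum_jf_s(z_j)+\sum_{i:\,y_i>0}y_i\min\Big\{\frac{y_is}{m},\frac{m}{y_is}\Big\}\Big].\tag{3}$$

*Summing over sizes.* Let $R$ be the least power of two that is at least $\max\{2^J,2k/\eta^3\}$. Let $A=\max\{4^J,4/\eta^3\}$, so that $R\le Ak$. Consider the sizes $s=2^aR^\ell$ with $J\le a<2J$ and $0\le\ell<d$. These are $Jd$ distinct powers of two in $[1/\eta,m]$.

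Over distinct powers of two, the minimum in (3) sums to at most $4$, by two geometric series.

Next fix $a$ and $z$, and sum $f_s(z)$ over $\ell$. The largest size with $s<kz/\eta$ contributes at most $z$. The smaller sizes contribute at most $\sum_{t\ge1}kz/(\eta^2R^t)\le\eta z$.

Summing (3) over all $Jd$ sizes now gives

$$Jd(1-3\eta)m\le\big(J(1+\eta)+4\big)\mathbb E|G|\le J(1+5\eta)\,\mathbb E|G|.$$

Hence $\mathbb E|G|\ge(1-8\eta)dm=(1-\varepsilon)dm$.

**Part (b).** Put $\eta=\varepsilon/3$ and $\lambda=1+\eta$. Choose $a\ge\max\{8,1/\eta\}$ such that $2we^{-\eta^2w/4}\le\eta/2$ for all $w\ge a$. Let $A=8a$.

Round $0$ assigns voter $j$ to market $j$. Sets with $|C|\le k$ then satisfy (1) with $r=0$ and $B_0=|C|$. This settles the case $m\le k$. Otherwise the hypothesis forces $d\ge2$ and $k>A$.

*The ladder.* Let $b=\lfloor k/(2a)\rfloor$, so that $b\ge4$ and $b\ge k/(4a)$. Let $L$ be least with $m\le kb^L/2$. The hypothesis gives $L\le d-1$. Minimality gives $m>kb^{L-1}/2\ge ab^L$, so $b^L\le\eta m$.

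Round $\ell=1,\dots,L$ selects $\lceil(1+2\eta)m/b^\ell\rceil$ distinct markets uniformly at random and gives them disjoint committees of size $b^\ell$. Each round uses at most $(1+3\eta)m\le n$ voters. The expenditure is at most $(1+\varepsilon)dm$.

*Validity.* Let $|C|=s>k$. Choose $1\le\ell\le L$ with $kb^{\ell-1}/2<s\le kb^\ell/2$, and put $w=s/b^\ell$. Then $a\le w\le k/2$. Use rounds $0,\dots,\ell$, with targets $B_t=b^{t+1}$ for $t<\ell$ and $B_\ell=\lambda s$.

- Round $0$ meets its target, since $X(G_0,C)=k\ge b$.
- Round $t$ with $0<t<\ell$ meets its target if it selects $b$ markets of $C$, because $b\le k$. The expected number selected is at least $wb\ge8b$. By (F2) we may take $q_t=e^{-b}\le1/(2b)$.
- Round $\ell$ meets its target if it selects $\lceil\lambda w\rceil$ markets of $C$, because $\lceil\lambda w\rceil\le k$. The expected number selected is at least $(1+2\eta)w$. By (F2) we may take $q_\ell=e^{-\eta^2w/4}$.

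The second term of (1) is

$$wq_\ell\sum_{t=0}^{\ell-1}\ \prod_{t<u<\ell}(bq_u)\le2we^{-\eta^2w/4}\le\eta/2.$$

The first term is $1/(1+\eta)\le1-\eta/2$, so (1) holds. ∎

**Proof of Corollary 5.3.** Fix $\varepsilon=1/2$ and its constant $A$.

For $m\ge A$, part (a) with $d=1+\lfloor\log(m/A)/\log(Ak)\rfloor$ gives the lower bound. For $m<A$ it suffices that $v\ge1$, which follows from Lemma 4.2(a) with singletons and $B=0$.

For $k\ge A^2$, part (b) with $d=1+\lceil2\log_km\rceil$ gives the upper bound. For $k<A^2$, use the following *one-review design*. For each market $j$ and each $0\le r\le\log_2m$, give weight $2^{-r}$ to the assignment that puts the first $\min\{2^{r+2},2m\}$ voters on $j$ alone. If $2^r\le|C|<2^{r+1}$, the level-$r$ assignments on $C$ have total weight at least $1$ and committees of size at least $2|C|$. This is therefore a design for $2\pi$, of cost at most $4m(1+\log_2m)$. Theorem 4.4 with $\varepsilon=1$ completes the upper bound.

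Finally, let $d=\lceil1/\gamma\rceil$, so that $(d-1)\gamma<1<d\gamma$. For every $\varepsilon$, both hypotheses of Theorem 5.2 hold once $m$ is large. ∎

### A.6 Efficient Construction (Theorem 5.4)

**Claim.** *Let $1/\eta\ge4$ be a fixed integer and let $\sigma(V)\ge\pi(M)$. In cases (i) and (ii), one can compute in polynomial time a design for $(1-3\eta)\pi$ of cost $O_\eta(\tau_k(\pi))$. It has polynomial total weight and can be sampled efficiently. In case (ii), its cost is also $O_\eta((1+\log_{2k}n)\,\tau_m(\pi))$.*

To deduce the theorem, take $\eta\le\varepsilon/12$ and apply the claim to $\pi'=(1-\eta)(1+\varepsilon)\pi$. By Theorem 4.4, $\tau_k(\pi')\le\mathrm{OPT}_k((1+\varepsilon)\pi)/\eta$, and likewise with $m$ in place of $k$. Since $(1-3\eta)\pi'\ge(1+\eta)\pi$, Appendix A.3 turns the design into a valid ladder. For its first round we use the polynomial-time 2-approximation for minimum knapsack [19], which at most doubles the cost of that round.

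**Separation.** Say that $C$ *qualifies for* $z>0$ if $\sum_{j\in C}\lfloor m\pi_j/(\eta z)\rfloor\ge m/\eta$. Then

$$\pi(C)\ge(1+\eta)z\ \Longrightarrow\ C\text{ qualifies for }z\ \Longrightarrow\ \pi(C)\ge z.$$

Given nonnegative market weights, dynamic programming finds a lightest qualifying set in $O(m^2/\eta)$ steps. Both programs below therefore have exact separation oracles, and the ellipsoid method solves them in polynomial time [18].

**Case (i).** Use the levels $z=(1+\eta)^{t-1}\min_j\pi_j$ for integers $t\ge0$ with $z\le\pi(M)$. Using [19], find for each market $j$ and level $z$ a committee $T_{j,z}$ of stake at least $z$ and at most twice the minimum cost. Minimize the total cost of weights $p_{j,z}\ge0$ on these committees, subject to

$$\sum_{j\in C}\sum_{z'\ge z}p_{j,z'}\ge1\qquad\text{whenever }C\text{ qualifies for level }z.$$

Given a design for $\pi$, move the weight of each of its committees to the highest level not exceeding the committee's stake, if there is one. Since $k=1$, the result is feasible. The optimum is thus at most $2\tau_1(\pi)$.

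Conversely, every nonempty $C$ qualifies for the lowest level. The highest level $z$ for which it qualifies satisfies $\pi(C)<(1+\eta)^2z$. A feasible $p$ is therefore a design for $(1-3\eta)\pi$ made of single-market assignments. Capping each weight at $1$ preserves feasibility, so the total weight is polynomial.

**Case (ii).** Sort the voters so that $\sigma_1\ge\dots\ge\sigma_n$, and let $S_r=\sigma_1+\dots+\sigma_r$.

A *panel* is a pair of integers $(N,h)$ with $1\le N\le n$ and $1\le h\le k$. It represents a random $1/h$ fraction of the first $N$ voters. Its *price* is $N/h$. Its *credit* at level $r\in\{2,\dots,n\}$ is

$$\gamma_r(N,h)=\min\{1,\ S_N/(hS_r)\}\cdot\mathbf 1[N\ge r].$$

Every positive credit is at least $1/k$. Let $P$ be the minimum of $\sum c_j(N/h)p_{j,N,h}$ over $p\ge0$, subject to

$$\sum_{j\in C}\sum_{N,h}\gamma_r(N,h)\,p_{j,N,h}\ge1\qquad\text{whenever }C\text{ qualifies for }(1+\eta)S_{r-1}.\tag{4}$$

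Because $S_r\le2S_{r-1}$, every set in a level-$r$ constraint satisfies

$$\pi(C)\ge S_{r-1}+\eta S_r/2.\tag{5}$$

*Step 1: $P\le32\,\tau_k(\pi)/\eta$.* For a committee $T$, put $w_r(T)=\sigma(T\cap\{r,\dots,n\})$ and $\phi_r(T)=4w_r(T)/(\eta S_r)$. Call level $r$ *active* for $T$ if $\phi_r(T)\ge1/k$. We replace $T$ by panels of total price at most $32|T|/\eta$ that supply credit at least $\min\{1,\phi_r(T)\}$ at every active level.

Group the active levels by the integer $g$ with $2^g\le\sigma_r<2^{g+1}$. For a nonempty group, let $r_0$ and $N$ be its smallest and largest levels. Put

$$y=\frac{\eta S_N}{4w_{r_0}(T)}\le\frac1{\phi_N(T)}\le k,$$

and take the panel $(N,h)$ with $h=\max\{1,\lfloor y\rfloor\}$. At a level $r$ of the group, its credit is $1$ if $h=1$. Otherwise $S_N/(hS_r)\ge4w_{r_0}(T)/(\eta S_r)\ge\phi_r(T)$, as required.

Since $h\ge y/2$ and $S_N\ge N2^g$, the price of this panel is at most $8w_{r_0}(T)/(\eta2^g)$. A voter $i\in T$ contributes to $w_{r_0}(T)$ only if $\sigma_i<2^{g+1}$, and the sum of $\sigma_i2^{-g}$ over such $g$ is below $4$. The total price is thus at most $32|T|/\eta$.

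Make this replacement for every committee in a design for $\pi$, keeping the weights. Suppose that $C$ satisfies (5) and that $X(G,C)\ge\pi(C)$, with review set $K$. Then $\sum_{j\in K}\phi_r(G(j))\ge2$. Committees for which $r$ is inactive contribute at most $1$ to this sum. The panels that replace $G$ therefore supply credit at least $1$ on $C$, and (4) follows.

*Step 2: rounding.* Let $\Lambda=\ln(2/\eta)$ and $a=4(1+\Lambda)$. From an optimal $p$, build a random assignment $G$ as follows.

- Assign voter $1$ to every market.
- For each $(j,N,h)$, draw an independent Poisson number of copies with mean $4p_{j,N,h}$.
- Each copy assigns each voter $i\le N$ to market $j$ independently with probability $1-e^{-a/h}$.

Then $\mathbb Ec(G)\le\sum_jc_j+4aP$. The singleton constraints give $\sum_jc_j\le\tau_m(\pi)\le\tau_k(\pi)$.

Fix $C\ne\emptyset$. Let $r$ be the largest level whose constraints (4) include $C$, or $r=1$ if there is none. Then $\pi(C)\le(1+\eta)^2S_r$, where for $r=n$ we use $\pi(M)\le\sigma(V)$. We show that, with probability at least $1/4$,

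$$X(G,C)\ge(1-\eta)S_r\ge(1-3\eta)\pi(C).$$

Four times the law of $G$ is then the required design.

If $r=1$, voter $1$ suffices. Otherwise the total level-$r$ credit of the copies on $C$ has mean at least $4$ and variance at most its mean. By (F1), it is at least $1$ with probability at least $1/2$. In that event, before drawing their members, select at most $k$ copies of positive credit whose credits sum to at least $1$.

Voter $i$ belongs to some selected copy with probability $1-e^{-u_i}$, independently of the other voters. Here $u_i$ is the sum of $a/h$ over the selected copies with $N\ge i$. We have $u_1=\dots=u_r\ge u_{r+1}\ge\cdots$ and $\sum_i\sigma_iu_i\ge aS_r$. There are two cases.

- If $u_1\ge\Lambda$, the expected missing stake among the first $r$ voters is at most $\eta S_r/2$. By Markov's inequality, it is at most $\eta S_r$ with probability at least $1/2$.
- If $u_1<\Lambda$, then $1-e^{-u_i}\ge u_i/(1+\Lambda)$ for all $i$. The included stake has mean at least $4S_r$, and each summand is at most $S_r$. By (F1), it is at least $S_r$ with probability at least $1/2$.

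*Step 3: $P\le(4/\eta)(1+\log_{2k}n)\,\tau_m(\pi)$.* Sort the markets so that $c_1\ge\dots\ge c_m$. Let $N_j$ be least with $S_{N_j}\ge\pi_1+\dots+\pi_j$. For each positive $N$ of the form $\lfloor N_j/(2k)^t\rfloor$ with $t\ge0$ an integer, set

$$p_{j,N,k}=\frac{4k\pi_j}{\eta S_N}.$$

Set all other variables to zero.

If $r\le N_j$, one such $N$ lies in $[r,2kr]$. It has $S_N\le2kS_r$, so $\gamma_r(N,k)\ge S_N/(2kS_r)$. Market $j$ thus contributes at least $2\pi_j/(\eta S_r)$ at level $r$. The markets with $N_j<r$ have total gain at most $S_{r-1}$. Together with (5), this proves (4).

The ratio $N/S_N$ is nondecreasing in $N$. Hence the weighted price on markets $1,\dots,t$ is at most $(4/\eta)(1+\log_{2k}n)N_t$. On the other hand, the constraint for $C=\{1,\dots,t\}$ forces every design for $\pi$, with any review capacity, to place a weighted total of at least $N_t$ votes on these markets. Multiply both bounds by $c_t-c_{t+1}$, where $c_{m+1}=0$, and sum over $t$. This proves Step 3 and the claim. ∎

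### A.7 Tolerating Disruption (Proposition 6.1)

Start from the ladder that Appendix A.3 builds from the one-review design of Appendix A.5. Each of its committees has some size $z\le2m$. Replace it by a fresh, uniformly random *jury* of $\min\{n,\ 2z+\lceil32\ln n\rceil\}$ voters. The jury's vote is the outcome backed by a strict majority of its members, and is missing if there is none. Rounds pass or fail according to the jury votes.

A false jury vote requires more than $z$ false individual votes. Passing round $\ell$ therefore still forces $Z\ge X(G_\ell,C)$. This is the only property of committees used in Appendix A.1, so the protocol remains valid.

Suppose that at most $n/4$ fixed voters deviate. A jury consisting of all voters has an honest strict majority. By (F2), any other jury lacks one with probability at most $e^{-(32\ln n)/8}=n^{-4}$. There are at most $m(\lceil\log_2m\rceil+2)\le n^2$ juries. With probability at least $1-n^{-2}$, every jury votes correctly and all markets settle correctly without the fallback.

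The design has total weight at most $2m$, so the expected number of juries is $O(m)$. Their expected total size is $O(m(1+\log m)+m\log n)=O(m\log n)$. The fallback adds at most $nm\cdot n^{-2}\le1$ vote in expectation. ∎
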